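\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,appendix}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\hw}{{(\mathrm{hw})}}
\newcommand{\cg}{{(\mathrm{cg})}}
\newcommand{\one}{\bm{1}}
\newcommand{\eps}{\varepsilon}

\title{Sharp and exact coarse-graining of spatio-temporal Hawkes processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coarse-grained Hawkes processes are discrete-time models for the counts of a Hawkes process in time bins of width $\Delta$ and spatial cells of diameter at most $h$. Uda and Koyama showed that averaging the excitation kernel over the bins reproduces the autocovariance of the counts with normalized error $O(\Delta+h)$. We show that, for Lipschitz model coefficients, the same construction has error $O(\Delta^2+h^2)$ at every nonzero lag, and that this order is optimal. At lag zero we identify the only first-order term. We then show that the error can be removed altogether. For Omori-type temporal kernels, positive spatial kernels and all sufficiently small bins, a corrected nonnegative kernel defines a coarse-grained Hawkes process with exactly the mean and autocovariance of the binned Hawkes process. For exponential kernels, every polynomial order of accuracy is attainable, whereas exact agreement can be impossible.
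\end{abstract}

\section{Introduction}
Earthquakes, infections and many other events tend to trigger further events nearby and soon afterwards. The Hawkes process \cite{hawkes} is the standard model of this behavior, and its spatio-temporal version underlies the ETAS model of seismology \cite{ogata}. Data are often reported only as numbers of events in time intervals of length $\Delta$ and spatial cells $S_1,\ldots,S_d$. The resulting sequence, the binned Hawkes process, has no tractable likelihood.

Methods for such data fall into two groups. The first keeps the continuous model, and either imputes the events \cite{shlomovich} or works with the spectral density of the counts \cite{cheysson}. The second replaces it by a model on a grid. Examples are the integer-valued autoregressions of Kirchner \cite{kirchner} and the discretizations studied in \cite{coutin,siviero}. The coarse-grained Hawkes process of Koyama \cite{koyama} belongs to the second group and is distinguished by a lag-zero term, which accounts for excitation inside a time bin.

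Uda and Koyama \cite{UK} extended this model to space and time, taking as its kernel the bin average of the continuous kernel. Their main result \cite[Theorem~3]{UK} bounds the error in the covariance of two distinct bins by
\begin{equation}\label{eq.old}
O\bigl(\Delta^2|S_i||S_j|\,(\Delta+h)\bigr)
\end{equation}
for shape-regular cells of diameter at most $h$. The covariance itself has size $\Delta^2|S_i||S_j|$, so this is a first-order estimate. To our knowledge it is the best one available. It leaves open what the true order is, and whether any error is unavoidable in this class of models.

In this paper we answer both questions. First, we determine the error of the averaged kernel (Theorem~\ref{thm.cov}). Under the hypotheses of \cite{UK}, the factor $\Delta+h$ in Eq.~\eqref{eq.old} improves to $\Delta^{3/2}+h$ at nonzero lags. Under Lipschitz hypotheses, and for both choices of within-cell density used in \cite{UK}, it improves to $\Delta^2+h^2$, which is optimal. Second, we construct a correction of the kernel that makes the error zero at every lag (Theorem~\ref{thm.exact}). For Omori-type kernels the corrected kernel is positive, so it defines an actual count process. For exponential kernels we obtain count processes that are accurate to any prescribed order (Corollary~\ref{cor.exp}), and we prove that zero error is in general unattainable (Theorem~\ref{thm.example}).

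The proofs draw on two classical ideas. The gain of one order comes from the mechanism behind the superconvergence of Galerkin methods for integral equations \cite{sloan,graham}: the error is a product of two projection errors. The correction is a Wiener--Hopf factorization \cite{gohberg,wiener}, carried out with convolution weights of the kind used in \cite{chover}. Spectral factorization was applied to Hawkes processes in continuous time in \cite{bacry,jung}, and \cite{jung} points out that a factor describes a point process only if it satisfies positivity constraints. General factorization theory gives a filter with unknown signs. Our contribution here is an entrywise comparison of the exact kernel with the averaged one, uniform in the lag and in the number of cells, from which positivity follows.

Section~\ref{sec.hawkes} fixes the assumptions. Section~\ref{sec.cg} defines the coarse-grained process and presents the results, and Section~\ref{sec.est} draws a consequence for estimation. The longer proofs are in the appendices.

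\section{Spatio-temporal Hawkes processes}\label{sec.hawkes}
Let $A\subset\mathbb R^q$ be a bounded Borel set, and let $N$ be the stationary point process on $\mathbb R\times A$ with conditional intensity
\[
\lambda(t,x)=\mu(x)+\sum_{t_i<t}\phi(t-t_i)f(x,x_i).
\]
Condition (A) below is assumed throughout, and (B) where stated.
\begin{enumerate}[(A)]
\item The functions $\mu$ and $f$ are nonnegative and bounded, $\int_Af(x,y)dx=1$, and $f$ is $L$-Lipschitz in $y$. The function $\phi$ is nonnegative, vanishes for $t<0$, belongs to $L^1\cap W^{1,2}(0,\infty)$, and has integral $\alpha\in(0,1)$.
\item The functions $\mu$ and $f$ are Lipschitz, $\inf\mu>0$, and $\phi$ is Lipschitz on $[0,\infty)$.
\end{enumerate}
Condition (A) is the setting of \cite{UK} without the additional normalization $\int_Af(x,y)dy=1$. It makes $\phi$ bounded and continuous on $[0,\infty)$. The numerical example in \cite{UK} also satisfies (B).

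The stationary intensity solves
\begin{equation}\label{eq.mean}
\bar\lambda(x)=\mu(x)+\alpha\int_Af(x,y)\bar\lambda(y)dy.
\end{equation}
Its integral is $\Lambda=\|\mu\|_1/(1-\alpha)$, and hence $\bar\lambda$ is bounded. Put $\pi(dt,dx)=\bar\lambda(x)\,dt\,dx$ and
\[
Jg(s)=\int_{\mathbb R}\phi(t-s)g(t)dt,\qquad Kg(y)=\int_Af(x,y)g(x)dx,\qquad T=J\otimes K.
\]
We use the known covariance formula \cite[Lemma~12(iii)]{UK}, which is based on \cite{bacry}: if $g$ and $g'$ are indicators of space-time bins, then
\begin{equation}\label{eq.hwcov}
\Cov(N(g),N(g'))=\sum_{l,l'\ge0}\int(T^lg)(T^{l'}g')\,d\pi .
\end{equation}

\section{Coarse-grained Hawkes processes}\label{sec.cg}
\subsection{Definition}
Let $0<\Delta\le1$ and $I_n=((n-1)\Delta,n\Delta]$. Let $S_1,\ldots,S_d$ be a Borel partition of $A$ into cells of positive volume and arbitrary shape, and let $h$ be their largest diameter. The binned Hawkes process is $X^\hw_{i,n}=N(I_n\times S_i)$. Constants $c,C>0$, and those implicit in $O(\cdot)$, may depend on the continuous model. They do not depend on $\Delta$, the partition, the densities $p_j$ below, or any bin index or lag.

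A \emph{kernel} is a sequence $\Phi=(\Phi_k)_{k\ge0}$ of real $d\times d$ matrices such that $\max_j\sum_{k,i}|[\Phi_k]_{ij}|<1$.

\begin{dfn}[\cite{koyama,UK}]\label{dfn}
Let $\bm\nu$ be a nonnegative vector and $\Phi$ a kernel with nonnegative entries. A stationary sequence $\{\bm X_n\}$ of count vectors with finite mean is a coarse-grained Hawkes process with parameters $(\bm\nu,\Phi)$ if $\bm\lambda_n=\bm\nu+\sum_{k\ge0}\Phi_k\bm X_{n-k}$ and $\bm\xi_n=\bm X_n-\bm\lambda_n$ satisfy
\[
\E[\bm\xi_n|\mathcal F_{n-1}]=\bm0,\qquad
\E[\bm\xi_n\bm\xi_n^\top|\mathcal F_{n-1}]=\diag(\E[\bm\lambda_n|\mathcal F_{n-1}]),
\]
where $\mathcal F_n=\sigma(\bm X_k:k\le n)$.
\end{dfn}

Let $\bm m=\E[\bm X_n]$, and let $\Psi=\sum_{l\ge0}\Phi^{*l}$ be the sum of the convolution powers. Iteration gives $\bm X_n-\bm m=\sum_k\Psi_k\bm\xi_{n-k}$, so that
\begin{equation}\label{eq.moments}
\bm m=\Bigl(I-\sum_k\Phi_k\Bigr)^{-1}\bm\nu,\qquad
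\Cov(\bm X_n,\bm X_{n+p})=\sum_{k\ge0}\Psi_k\diag(\bm m)\Psi_{k+p}^\top
\end{equation}
for $p\geq0$. The right-hand sides make sense for signed kernels as well, and we call them the \emph{moments of} $(\bm\nu,\Phi)$. Nonnegativity matters because it guarantees that a process exists. The proof adds a lag-zero term to the branching construction of \cite{oakes,kirchner}.

\begin{lem}\label{lem.exist}
A coarse-grained Hawkes process exists for all parameters allowed in Definition~\ref{dfn}.
\end{lem}
\begin{proof}
Place a Poisson number of immigrants with mean $\nu_i$ in each bin $(i,n)$. Give each individual in bin $(j,n)$ a Poisson number of children with mean $[\Phi_k]_{ij}$ in bin $(i,n+k)$, all independently. The total counts $\bm X_n$ are stationary, with the finite mean in Eq.~\eqref{eq.moments}.

Let $\bm Z_0$ count the individuals at time $n$ who are immigrants or have a parent at an earlier time. Let $\bm Z_{r+1}$ count the children at time $n$ of those counted by $\bm Z_r$. Given $\mathcal F_{n-1}$, the vector $\bm Z_0$ has independent Poisson components with mean $\bm a=\bm\nu+\sum_{k\ge1}\Phi_k\bm X_{n-k}$. Since $\bm X_n=\sum_r\bm Z_r$,
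\[
\bm\xi_n=(\bm Z_0-\bm a)+\sum_{r\ge0}(\bm Z_{r+1}-\Phi_0\bm Z_r).
\]
The terms are martingale differences with conditional covariances $\diag(\bm a)$ and $\diag(\Phi_0\bm Z_r)$. These add up to $\diag(\bm\lambda_n)$, which is integrable. The series therefore converges in $L^2$, and both identities follow.
\end{proof}

The \emph{averaged} model of \cite{UK}, denoted by $\bm X^\cg_n$, has $\nu_i=\Delta\mu_i$ and $\Phi_k=\phi_kF$, where $\mu_i=\int_{S_i}\mu$ and
\[
\phi_k=\frac1\Delta\int_{I_k}\int_{I_0}\phi(t-s)\,ds\,dt,\qquad
F_{ij}=\int_{S_i}\int_{S_j}f(x,y)p_j(y)\,dy\,dx.
\]
Here $p_j$ is a probability density on $S_j$. The choices used in \cite{UK} are the \emph{uniform} density and the \emph{stationary} density $p_j\propto\bar\lambda$. Since $\sum_k\phi_k=\alpha$ and the columns of $F$ sum to one, we have, for $l\ge1$,
\begin{equation}\label{eq.basic}
\sum_k(\phi^{*l})_k=\alpha^l,\qquad(\phi^{*l})_k\le\|\phi\|_\infty\alpha^{l-1}\Delta,\qquad[F^l]_{ij}\le\|f\|_\infty|S_i|,
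\end{equation}
where $(\phi^{*l})_k$ refers to discrete convolution of $\{\phi_k\}$.

\subsection{Asymptotic analysis of the averaged model}
Let $\omega_t$ be the largest oscillation of $\phi$ on an interval of length $\Delta$ in $[0,\infty)$. Let $\omega_x$ be the supremum of the oscillations of $\mu$ and of the functions $f(\cdot,y)$ on a cell. By Eq.~\eqref{eq.mean}, $\bar\lambda$ oscillates by at most $C\omega_x$ on a cell. Set
\begin{gather*}
\eta=\sup_{x,k}\Bigl|\int_{S_k}f(x,y)\bigl(p_k(y)-|S_k|^{-1}\bigr)dy\Bigr|,\\
\eps_t=\Delta(\Delta+\omega_t),\qquad\eps_x=h(h+\omega_x)+\eta .
\end{gather*}
We have $\omega_t\le\|\phi'\|_2\Delta^{1/2}$ and $\eta\le Lh\max_k\|p_k-|S_k|^{-1}\|_{L^1(S_k)}$. Under (A) alone, and for arbitrary densities, this gives
\begin{equation}\label{eq.epsA}
\eps_t=O(\Delta^{3/2}),\qquad\eps_x=O(h).
\end{equation}
Under (B), $\omega_t=O(\Delta)$, $\omega_x=O(h)$, and the stationary density is within $O(h)$ of the uniform one in $L^1$. For either density, therefore,
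\begin{equation}\label{eq.epsB}
\eps_t=O(\Delta^2),\qquad\eps_x=O(h^2).
\end{equation}

\subsubsection{First-order properties}
The following result replaces the factor $h$ in \cite[Theorem~1]{UK} by $\eps_x$.
\begin{thm}\label{thm.mean}
For every $i$, $\ \E[X^\cg_{i,n}]-\E[X^\hw_{i,n}]=O(\Delta|S_i|\eps_x)$.
\end{thm}
\begin{proof}
Put $\bar\lambda_i=\int_{S_i}\bar\lambda$. Integrating Eq.~\eqref{eq.mean} over the cells gives
\[
\bar{\bm\lambda}=\bm\mu+\alpha F\bar{\bm\lambda}+\bm r,\qquad r_i=\alpha\sum_k\int_{S_k}(K\one_{S_i}-F_{ik})\bar\lambda .
\]
Lemma~\ref{lem.space}(ii) with $l=1$ shows that $|r_i|\le C\eps_x|S_i|$. The difference of the means is $-\Delta\sum_{l\geq0}\alpha^lF^l\bm r$. For $l\ge1$, Eq.~\eqref{eq.basic} gives $|[F^l\bm r]_i|\le C|S_i|\sum_k|r_k|\le C\eps_x|S_i|$.
\end{proof}
For the stationary density $\bm r=\bm0$ and the means agree, as shown in \cite[Theorem~2]{UK}.

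\subsubsection{Second-order properties}
Define
\[
\Gamma_{ij}=\int_A\bigl\{(K^2\one_{S_i})\one_{S_j}+\one_{S_i}(K^2\one_{S_j})-(K\one_{S_i})(K\one_{S_j})\bigr\}\bar\lambda .
\]
Then $\Gamma_{ij}=O(|S_i||S_j|)$, and $\sum_{i,j}\Gamma_{ij}=\Lambda$ because $K1=1$.

\begin{thm}\label{thm.cov}
For all $i,j$ and all lags $p\ge0$,
\begin{align*}
&\Cov(X^\cg_{i,n},X^\cg_{j,n+p})-\Cov(X^\hw_{i,n},X^\hw_{j,n+p})\\
&\quad=\one_{p=0,\,i=j}\bigl(\E[X^\cg_{i,n}]-\E[X^\hw_{i,n}]\bigr)
+\one_{p=0}\frac{\phi(0)^2}{12}\Delta^3\,\Gamma_{ij}\\
&\qquad+O\bigl(\Delta^2|S_i||S_j|(\eps_t+\eps_x)\bigr).
\end{align*}
In particular, under (B) and with the uniform or the stationary density, the error at every lag $p\ge1$ is $O\bigl(\Delta^2|S_i||S_j|(\Delta^2+h^2)\bigr)$.
\end{thm}
The proof is in Appendix~\ref{app.second}. By Eq.~\eqref{eq.epsA}, Theorems~\ref{thm.mean} and \ref{thm.cov} contain \cite[Theorem~3]{UK}. They show that the $\Delta^3$ term in that theorem occurs only at lag zero, where it is caused by the jump of $\phi$ at the origin. It is present whenever $\phi(0)\Lambda>0$.

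\subsection{Exact coarse-graining}
We now remove the remaining error by changing the kernel. In this subsection $F$ is formed with the stationary density, $\bm m=\E[\bm X^\hw_n]$, and
\[
\delta=\Delta+h .
\]
Call $w:[0,\infty)\to(0,1]$ an \emph{admissible weight} if it is nonincreasing and integrable and satisfies $w(t)\le Cw(t+1)$ and $w*w\le Cw$. Constants may now also depend on $w$. The basic example is
\begin{equation}\label{eq.omori}
w(t)=e^{-\gamma t}(1+t/t_0)^{-\theta},\qquad\gamma\ge0,\quad t_0>0,\quad\theta>1.
\end{equation}
Indeed, the exponential factors out of $w*w$, and the power-law factor $v$ satisfies $(v*v)(t)\le2\|v\|_1v(t/2)\le Cv(t)$.

\begin{thm}\label{thm.exact}
Assume (B) and that $\phi+|\phi'|\le Cw$ a.e.\ on $(0,\infty)$ for an admissible weight $w$. There is $\delta_0>0$ such that, whenever $\delta\le\delta_0$, there are a positive vector $\bm\nu^\circ$ and a kernel $\Phi^\circ$ with the following properties.
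\begin{enumerate}[(i)]
\item The moments of $(\bm\nu^\circ,\Phi^\circ)$ equal the mean and the autocovariance of $\bm X^\hw$ at all lags. The residuals $\bm\xi^\circ_n=\bm X^\hw_n-\bm\nu^\circ-\sum_{k\ge0}\Phi^\circ_k\bm X^\hw_{n-k}$ are centered and uncorrelated in time, with covariance $\diag(\bm m)$.
\item We have $|\nu_i^\circ-\Delta\mu_i|\le C\delta^2\Delta|S_i|$ and
\[
\bigl|[\Phi^\circ_k-\phi_kF]_{ij}\bigr|\le C\Delta|S_i|\times
\begin{cases}\delta,&k=0,\\ \delta^2w(k\Delta),&k\ge1.\end{cases}
\]
\item If moreover $\inf f>0$ and $\phi\ge cw$, then all entries of $\Phi^\circ$ are positive. Hence there is a coarse-grained Hawkes process with exactly the mean and autocovariance of $\bm X^\hw$.
\end{enumerate}
\end{thm}
The proof, in Appendix~\ref{app.exact}, obtains $\Phi^\circ$ from an explicit iteration that starts at the averaged kernel and contracts by a factor $O(\delta^2)$ per step. No relation between $\Delta$ and $h$ is required. The conditions on $\phi$ in (iii) hold whenever $\phi$ is a multiple of Eq.~\eqref{eq.omori}. This is the Omori law with exponent $\theta>1$, with or without the exponential taper used in the earthquake application of \cite{UK}.

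A pure exponential is not an admissible weight. It is covered by the next result, which is also proved in Appendix~\ref{app.exact}.

\begin{cor}\label{cor.exp}
Assume (B) and $\inf f>0$. Suppose that $\phi>0$ and $|\phi'|\le C\phi$ on $[0,\infty)$, and that $t^{-1}\log\phi(t)\to-b\in(-\infty,0)$ as $t\to\infty$. For each integer $r\ge1$ and all sufficiently small $\delta$, there is a coarse-grained Hawkes process $\bm X$ with mean $\bm m$ such that, for all $i,j$ and $p\geq0$,
\[
\bigl|\Cov(X_{i,n},X_{j,n+p})-\Cov(X^\hw_{i,n},X^\hw_{j,n+p})\bigr|\le C_r\,\Delta^2|S_i||S_j|\,\delta^{2r}.
\]
\end{cor}

\subsection{Optimality in a solvable example}
Consider $A=[0,1]$, divided into $d\ge2$ intervals of length $h=1/d$, with
\[
\mu=1-\alpha,\qquad\phi(t)=\alpha e^{-t}\one_{t\ge0},\qquad f(x,y)=1+\tfrac34(2x-1)(2y-1).
\]
Here $\bar\lambda=1$, so the uniform and stationary densities coincide, and we use this density. All hypotheses of Corollary~\ref{cor.exp} hold.

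\begin{thm}\label{thm.example}
In this example the following statements hold.
\begin{enumerate}[(i)]
\item For all sufficiently small $\Delta$ and all $d\ge2$,
\[
\sup_{p\ge1,\,i,j}\frac{\bigl|\Cov(X^\cg_{i,n},X^\cg_{j,n+p})-\Cov(X^\hw_{i,n},X^\hw_{j,n+p})\bigr|}{\Delta^2|S_i||S_j|}\ge c(\Delta^2+h^2).
\]
\item For each $d\ge2$ and all $\Delta$ below a threshold depending on $d$, no coarse-grained Hawkes process has the autocovariance of $\bm X^\hw$.
\end{enumerate}
\end{thm}
The proof is in Appendix~\ref{app.example}. Part (i) shows that both exponents in the last assertion of Theorem~\ref{thm.cov} are optimal. Part (ii) shows that the error in Corollary~\ref{cor.exp} cannot in general be made zero, and that the hypothesis $\phi\ge cw$ cannot be dropped from Theorem~\ref{thm.exact}(iii).

\section{Parameter estimation}\label{sec.est}
Put $D=\diag(\bm m)$. For data from the binned Hawkes process, the population version of the loss function in \cite[Section~4.1]{UK} is
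\[
\mathcal L(\Phi)=\E[\bm r_0^\top D^{-1}\bm r_0]-2\log\det(I-\Phi_0),
\]
where $\bm r_n=\bm X^\hw_n-\bm m-\sum_{k\ge0}\Phi_k(\bm X^\hw_{n-k}-\bm m)$. The corrected kernel is what this loss aims at, at a fixed bin size.

\begin{cor}
Under the hypotheses of Theorem~\ref{thm.exact}, $\Phi^\circ$ minimizes $\mathcal L$ over all kernels. Every minimizer reproduces the autocovariance of $\bm X^\hw$ through Eq.~\eqref{eq.moments}.
\end{cor}
\begin{proof}
We have $\bm r_n=\sum_{k\geq0}\Theta_k\bm\xi^\circ_{n-k}$ with summable $\Theta_k$ and $\Theta_0=(I-\Phi_0)(I-\Phi_0^\circ)^{-1}$. Let $s_1,\ldots,s_d$ be the singular values of $D^{-1/2}\Theta_0D^{1/2}$. By Theorem~\ref{thm.exact}(i),
\[
\mathcal L(\Phi)-\mathcal L(\Phi^\circ)=\sum_{i}(s_i^2-1-\log s_i^2)+\sum_{k\ge1}\|D^{-1/2}\Theta_kD^{1/2}\|_{\mathrm F}^2\ge0 .
\]
Equality forces $\bm r_n$ to be white noise with covariance $D$, which gives the second claim.
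\end{proof}

\section{Discussion}
The averaged model is one order more accurate in both time and space than previously known, apart from an explicit term at lag zero. For Omori-type kernels even this error is due to the choice of coefficients, since another member of the same class has none. For exponential kernels the obstruction is one of sign: the best linear predictor of the counts can have negative coefficients at long lags.

The results have limits. Theorem~\ref{thm.exact} requires small bins, and we have not computed the threshold $\delta_0$. The corrected kernel depends on $\mu$, need not be a product of a temporal and a spatial factor, and costs more to evaluate than the averaged one. Finally, exactness refers to the first two moments, and we do not study the sampling distribution of the estimator.

\begin{appendices}
\section{Proofs}
In each subsection $P$ denotes an averaging operator defined there, and $Q=I-P$.

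\subsection{Spatial estimates}
Let $Pg$ equal $\int_{S_k}gp_k$ on $S_k$. Both $P$ and $K$ are positive contractions in the supremum norm. Put $a^i_l=K^l\one_{S_i}$ and $\tilde a^i_l=(PK)^l\one_{S_i}$. The latter equals $[F^l]_{ik}$ on $S_k$.

\begin{lem}\label{lem.space}
The following bounds hold with $C$ independent of $l\ge0$.
\begin{enumerate}[(i)]
\item The functions $a^i_l$, $Pa^i_l$ and $\tilde a^i_l$ have $L^1$ norm at most $C|S_i|$. For $l\ge1$ they are bounded by $C|S_i|$.
\item $\|Qa^i_l\|_\infty\le Ch|S_i|$ and $\bigl|\int_{S_k}(Qa^i_l)\bar\lambda\bigr|\le C\eps_x|S_i||S_k|$.
\item $\|Pa^i_l-\tilde a^i_l\|_\infty\le Cl\eps_x|S_i|$.
\end{enumerate}
\end{lem}
\begin{proof}
For $l=0$ all three functions equal $\one_{S_i}$ and $Qa_0^i=0$, so everything is immediate. For $l\geq1$, part (i) follows from $0\le K\one_{S_i}\le\|f\|_\infty|S_i|$ and $|A|<\infty$.

Let $\zeta_x=Qf(x,\cdot)$. Then $|\zeta_x|\le Lh$ and $|\int_{S_k}\zeta_x|\le\eta|S_k|$. Let $\psi$ be $\bar\lambda$ or one of the functions $f(\cdot,y)$. Subtracting from $\psi$ its value at a point of $S_k$, we get
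\begin{equation}\label{eq.key}
\Bigl|\int_{S_k}\zeta_x\psi\Bigr|\le|S_k|\bigl(\eta\|\psi\|_\infty+CLh\omega_x\bigr)\le C\eps_x|S_k|.
\end{equation}
For $l\ge1$ we have $Qa^i_l=\int_A\zeta_x\,a^i_{l-1}(x)dx$. Together with (i), the bound on $\zeta_x$ and Eq.~\eqref{eq.key} with $\psi=\bar\lambda$ give (ii). Taking $\psi=f(\cdot,y)$ and summing over $k$ gives $\|KQa^i_l\|_\infty\le C\eps_x|S_i|$. Part (iii) then follows by induction from
\[
Pa^i_{l+1}-\tilde a^i_{l+1}=PK(Pa^i_l-\tilde a^i_l)+PKQa^i_l .\qedhere
\]
\end{proof}

Fix $i,j$. Let $\tilde\lambda$ equal $\E[X^\cg_{k,n}]/(\Delta|S_k|)$ on $S_k$, and put
\[
\sigma_{ll'}=\int_Aa^i_l\,a^j_{l'}\,\bar\lambda,\qquad\tilde\sigma_{ll'}=\int_A\tilde a^i_l\,\tilde a^j_{l'}\,\tilde\lambda .
\]

\begin{lem}\label{lem.sigma}
If $\ell=l+l'\ge1$, then $0\le\sigma_{ll'}\le C|S_i||S_j|$ and $|\sigma_{ll'}-\tilde\sigma_{ll'}|\le C\ell\eps_x|S_i||S_j|$.
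\end{lem}
\begin{proof}
Write $u=a^i_l$, $v=a^j_{l'}$, and similarly $\tilde u,\tilde v$. By Lemma~\ref{lem.space}(i), both $\int uv$ and $\int\tilde u\tilde v$ are at most $C|S_i||S_j|$. This proves the first bound. Next,
\begin{align*}
\sigma_{ll'}-\tilde\sigma_{ll'}={}&\int Qu\,Qv\,\bar\lambda+\int(Qu\,Pv+Pu\,Qv)\bar\lambda\\
&+\int\bigl\{(Pu-\tilde u)Pv+\tilde u(Pv-\tilde v)\bigr\}\bar\lambda+\int\tilde u\tilde v(\bar\lambda-\tilde\lambda).
\end{align*}
The first integral is $O(h^2|S_i||S_j|)$. Since $Pu$ and $Pv$ are constant on cells, the second is $O(\eps_x|S_i||S_j|)$ by parts (i) and (ii) of Lemma~\ref{lem.space}. The third is $O(\ell\eps_x|S_i||S_j|)$ by parts (i) and (iii). In the fourth, $\tilde u\tilde v$ is constant on cells and $|\int_{S_k}(\bar\lambda-\tilde\lambda)|\le C\eps_x|S_k|$ by Theorem~\ref{thm.mean}, so it is $O(\eps_x|S_i||S_j|)$.
\end{proof}

\subsection{Proof of the second-order properties}\label{app.second}
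Now let $P$ average over the intervals $I_m$. It is an orthogonal projection in $L^2(\mathbb R)$ and a contraction in $L^1$ and $L^\infty$. With $e_n=\one_{I_n}$, put
\begin{align*}
\tau_{ll'}&=\langle J^le_n,J^{l'}e_{n+p}\rangle,\\
\tilde\tau_{ll'}&=\langle(PJ)^le_n,(PJ)^{l'}e_{n+p}\rangle=\Delta\sum_{k\ge0}(\phi^{*l})_k(\phi^{*l'})_{k+p}.
\end{align*}

\begin{lem}\label{lem.time}
Let $\ell=l+l'$. Put $\varsigma_{20}=\varsigma_{02}=1$, $\varsigma_{11}=-1$, and $\varsigma_{ll'}=0$ otherwise. Uniformly in $l,l'$,
\[
\tilde\tau_{ll'}-\tau_{ll'}=\one_{p=0}\,\varsigma_{ll'}\frac{\phi(0)^2}{12}\Delta^3+O(\ell\alpha^\ell\Delta^2\eps_t).
\]
\end{lem}
\begin{proof}
For $\ell\le1$ the difference is zero because $Pe_n=e_n$. Let $\ell\ge2$, and set $J_r=J^*$ for $r\le l$ and $J_r=J$ for $r>l$. Then
\[
\tau_{ll'}=\langle e_n,J_1J_2\cdots J_\ell e_{n+p}\rangle,\qquad\tilde\tau_{ll'}=\langle e_n,J_1PJ_2\cdots PJ_\ell e_{n+p}\rangle .
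\]
Inserting the projections one at a time yields
\begin{equation}\label{eq.tele}
\tau_{ll'}-\tilde\tau_{ll'}=\sum_{r=1}^{\ell-1}\langle u_r,J_rQJ_{r+1}v_r\rangle,
\end{equation}
where $u_r=(J_1P\cdots J_{r-1}P)^*e_n$ and $v_r=J_{r+2}\cdots J_\ell e_{n+p}$ are nonnegative, and empty products are the identity.

The operator $J_rQJ_{r+1}$ has kernel
\[
\Xi(s,t)=\sum_m\int_{I_m}(Qa_s)(Qb_t),
\]
where $a_s(u)=\phi(\pm(u-s))$ and $b_t(u)=\phi(\pm(t-u))$. The sign is $+$ when the corresponding factor is $J$. We always have $|Qa_s|\le\|\phi\|_\infty$. If $s$ is outside the closure of $I_m$, then $a_s$ has no jump in $I_m$. In that case $|Qa_s|\le\omega_t$ on $I_m$, and the Poincar\'e inequality gives $\|Qa_s\|_{L^2(I_m)}\le\Delta\|a_s'\|_{L^2(I_m)}$. The same holds for $b_t$. Apply the Cauchy--Schwarz inequality to the intervals containing neither $s$ nor $t$, and the pointwise bounds to the others. For almost all $s,t$,
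\[
|\Xi(s,t)|\le\Delta^2\|\phi'\|_2^2+2\Delta\|\phi\|_\infty\omega_t+\Delta\|\phi\|_\infty^2\one_{s\sim t},
\]
where $s\sim t$ means that $s$ and $t$ lie in the same interval. Since $\|u_r\|_1\|v_r\|_1\le\alpha^{\ell-2}\Delta^2$, the $r$-th term of Eq.~\eqref{eq.tele} is bounded by
\[
C\alpha^\ell\Delta^2\eps_t+C\Delta\iint_{s\sim t}u_r(s)v_r(t)\,ds\,dt .
\]

If $\ell\ge3$, at least one of $u_r,v_r$ contains a factor $J$ or $J^*$. These operators map $L^1$ to $L^\infty$ with norm at most $\|\phi\|_\infty$. The double integral is then at most
\[
\Delta\min\{\|u_r\|_\infty\|v_r\|_1,\|u_r\|_1\|v_r\|_\infty\}\le\|\phi\|_\infty\alpha^{\ell-3}\Delta^3,
\]
which suffices because $\Delta^2\le\eps_t$. If $\ell=2$ and $p\ge1$, the double integral vanishes.

Finally let $\ell=2$ and $p=0$, so that Eq.~\eqref{eq.tele} equals $\iint_{I_n\times I_n}\Xi$. For $s,t\in I_n$, the terms $m\ne n$ contribute $O(\Delta^2)$ to $\Xi$. In the term $m=n$, replacing $\phi$ by $\phi(0)\one_{[0,\infty)}$ changes $\Xi$ by $O(\Delta\omega_t)$. After this replacement, for $u\in I_n$ and with $\bar u$ the midpoint of $I_n$,
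\[
\int_{I_n}Qa_s(u)ds=\pm\phi(0)(u-\bar u),\qquad\int_{I_n}Qb_t(u)dt=\mp\phi(0)(u-\bar u).
\]
In each formula the upper sign applies when the corresponding factor is $J$. As $\int_{I_n}(u-\bar u)^2du=\Delta^3/12$, the main term of $\tau_{ll'}-\tilde\tau_{ll'}$ is $-\phi(0)^2\Delta^3/12$ if $J_1=J_2$, and $+\phi(0)^2\Delta^3/12$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.cov}]
By Eqs.~\eqref{eq.hwcov} and \eqref{eq.moments}, the difference of the covariances is $\sum_{l,l'}(\tilde\tau_{ll'}\tilde\sigma_{ll'}-\tau_{ll'}\sigma_{ll'})$. The term $l=l'=0$ is the first term in the theorem. Write each remaining term as
\[
(\tilde\tau_{ll'}-\tau_{ll'})\sigma_{ll'}+\tilde\tau_{ll'}(\tilde\sigma_{ll'}-\sigma_{ll'}).
\]
Eq.~\eqref{eq.basic} gives $0\le\tilde\tau_{ll'}\le C\alpha^\ell\Delta^2$ for $\ell\ge1$. The expansion now follows from Lemmas~\ref{lem.sigma} and \ref{lem.time}, since $\sum_{l,l'}\varsigma_{ll'}\sigma_{ll'}=\Gamma_{ij}$ and $\sum_{l,l'}\ell\alpha^\ell<\infty$. The last assertion follows from Eq.~\eqref{eq.epsB}.
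\end{proof}

\subsection{Proofs for exact coarse-graining}\label{app.exact}
Assume $\delta\le1$. We work in $L^2(\pi)$, and all adjoints and integral kernels refer to $\pi$. Let $P$ be the conditional expectation onto the functions constant on the bins $I_n\times S_i$, and let $g_{i,n}$ be the indicator of such a bin. We identify an integral operator with its kernel. For $z=(s,y)$ and $z'=(t,x)$,
\[
T(z,z')=\phi(t-s)f(x,y)/\bar\lambda(x).
\]
Its integral in $z'$ is $\alpha$. By Eq.~\eqref{eq.mean}, its integral in $z$ is $1-\mu(x)/\bar\lambda(x)$. Both are bounded by a constant $\beta<1$, so $T$ has norm at most $\beta$ on $L^1(\pi)$, $L^2(\pi)$ and $L^\infty$.

We consider kernels $Y$ that are invariant under shifting both times by $\Delta$. Let $[Y]_n$ be the essential supremum of $|Y|$ at lag $n$, that is, over $s\in I_0$, $t\in I_n$ and $x,y\in A$. Call $Y$ \emph{causal} if $[Y]_n=0$ for $n<0$, and \emph{binned} if $Y=PYP$. Define the complete norm
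\[
\|Y\|_w=\Delta\sum_{n\in\mathbb Z}[Y]_n+\sup_{n\in\mathbb Z}\frac{[Y]_n}{w_n},\qquad
w_n=\begin{cases}w(n\Delta),&n\ge1,\\1/\delta,&n=0,\\1,&n<0.\end{cases}
\]
Let $\|Y\|_\flat\le\|Y\|_w$ be the same norm with $w_n$ replaced by $1$ for $n\ge1$. The large weight at lag zero absorbs the jump of $\phi$. No decay rate is imposed at negative lags, because the resolvent of $T$ may decay more slowly than $w$.

Multiplication by $P$ on either side does not increase any $[Y]_n$. The row and column integrals of $|Y|$ are at most $\Lambda\|Y\|_\flat$. Moreover,
\begin{equation}\label{eq.adj}
\|Y^*\|_\flat=\|Y\|_\flat,\qquad\text{and}\qquad\|Y^*\|_w=\|Y\|_\flat\ \text{ if $Y$ is causal}.
\end{equation}

\begin{lem}\label{lem.alg}
$\|YZ\|_w\le C\|Y\|_w\|Z\|_w$ and $\|YZ\|_\flat\le C\|Y\|_\flat\|Z\|_\flat$.
\end{lem}
\begin{proof}
We have $[YZ]_n\le\Lambda\Delta\sum_m[Y]_m[Z]_{n-m}$, which controls the sum over $n$. Separating the term $m=n$ gives $[YZ]_n\le\Lambda([Y]_n+\|Y\|_\flat)\|Z\|_\flat$. This proves the second inequality, and the bound needed for the first when $n\le0$.

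Let $n\ge1$. If $m\le0$ then $[Z]_{n-m}\le w_n\|Z\|_w$, and if $m\ge n$ then $[Y]_m\le w_n\|Y\|_w$. These ranges contribute at most $2\Lambda w_n\|Y\|_w\|Z\|_w$. For the remaining range, monotonicity and admissibility give
\[
\Delta\sum_{m=1}^{n-1}w_mw_{n-m}\le(w*w)((n-1)\Delta)\le Cw((n-1)\Delta)\le Cw_n .\qedhere
\]
\end{proof}

Put $\tilde T=PTP$ and $B=P-\tilde T$. Then $\tilde Tg_{i,n}=\sum_{k,j}\phi_kF_{ij}\,g_{j,n-k}$, so $\tilde T$ represents the averaged model. Put $M=(I-T)(I-T^*)$. By Eq.~\eqref{eq.hwcov},
\begin{equation}\label{eq.form}
\Cov(X^\hw_{i,n},X^\hw_{j,n'})=\langle g_{i,n},PM^{-1}Pg_{j,n'}\rangle .
\end{equation}
Inverses of binned operators are taken on the range of $P$.

\begin{lem}\label{lem.schur}
For small $\delta$, $(PM^{-1}P)^{-1}=BB^*+E$, where $E$ is binned and self-adjoint and $\|E\|_w\le C\delta^2$.
\end{lem}
\begin{proof}
Under (B) the function $f(x,y)/\bar\lambda(x)$ is bounded and Lipschitz. At lag $n\ge1$ we have $(n-1)\Delta<t-s<(n+1)\Delta$, and $\phi+|\phi'|\le Cw_n$ on this range. Hence $T$ is bounded by $Cw_n$ at that lag, and oscillates by at most $C\delta w_n$ on each product of two bins. At lag zero it is bounded by $C=C\delta w_0$. Since $\Delta\sum_{n\ge1}w_n\le\int w$ and $\Delta\le\delta$,
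\[
\|T\|_w\le C,\qquad\|QT\|_w+\|TQ\|_w\le C\delta .
\]
These three kernels are causal, so by Eq.~\eqref{eq.adj} their adjoints obey the same bounds. Write $M=I-V$ with $V=T+T^*-TT^*$. Lemma~\ref{lem.alg} gives $\|QV\|_w+\|VQ\|_w\le C\delta$.

The operator $M$ is positive and invertible. The Schur complement formula gives
\[
(PM^{-1}P)^{-1}=PMP-PVQ\,(Q-QVQ)^{-1}\,QVP,
\]
where the inner inverse is taken on the range of $Q$. Also $PMP=BB^*+PTQT^*P$. Therefore
\begin{equation}\label{eq.E}
E=P(TQ)(TQ)^*P-\sum_{r\ge0}PVQ\,(QVQ)^r\,QVP .
\end{equation}
By Lemma~\ref{lem.alg}, the first term has norm $O(\delta^2)$ and the $r$-th term of the series has norm at most $(C\delta)^{r+2}$.
\end{proof}

Let $\Pi$ act on kernels by keeping the positive lags, halving lag zero and deleting the negative lags.

\begin{lem}\label{lem.linear}
Let $Y$ be binned and self-adjoint with $\|Y\|_w<\infty$, and put $\mathcal S(Y)=B\,\Pi\bigl(B^{-1}Y(B^*)^{-1}\bigr)$. Then $W=\mathcal S(Y)$ is binned and causal, $WB^*+BW^*=Y$, and $\|W\|_w\le C\|Y\|_w$.
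\end{lem}
\begin{proof}
Write $B^{-1}=P+G$, where $G=\sum_{l\ge1}\tilde T^l$ is causal. At lag $n$, with $y\in S_j$ and $x\in S_i$, the kernel $\tilde T^l$ equals $(\phi^{*l})_n[F^l]_{ij}/m_i$. Since $m_i\ge c\Delta|S_i|$, Eq.~\eqref{eq.basic} gives $\|G\|_\flat\le C$. By Eq.~\eqref{eq.adj}, $\|G^*\|_w\le C$.

The kernel $Z=B^{-1}Y(B^*)^{-1}$ is thus self-adjoint with $\|Z\|_\flat\le C\|Y\|_w$, and $\Pi Z+(\Pi Z)^*=Z$. Hence $W=B\,\Pi Z$ is binned and causal, and $WB^*+BW^*=BZB^*=Y$. To estimate $W$, write
\[
W=BZ-B(\Pi Z)^*=Y(P+G^*)-(P-\tilde T)(\Pi Z)^* .
\]
By Eq.~\eqref{eq.adj}, $\|(\Pi Z)^*\|_w\le\|Z\|_\flat$. Lemma~\ref{lem.alg} now gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.exact}]
On the Banach space of binned causal kernels with finite norm $\|\cdot\|_w$, consider the map
\[
\mathcal T(W)=\mathcal S(WW^*-E).
\]
By Eq.~\eqref{eq.adj} and Lemmas~\ref{lem.alg}--\ref{lem.linear}, there is a constant $C_1$ such that
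\begin{align*}
\|\mathcal T(W)\|_w&\le C_1(\|W\|_w^2+\delta^2),\\
\|\mathcal T(W)-\mathcal T(W')\|_w&\le C_1(\|W\|_w+\|W'\|_w)\|W-W'\|_w .
\end{align*}
For small $\delta$, $\mathcal T$ maps the ball of radius $2C_1\delta^2$ into itself and contracts it by the factor $4C_1^2\delta^2$. Its iterates, started at $0$, converge to a fixed point $W$ with $\|W\|_w\le C\delta^2$. The fixed point satisfies $WB^*+BW^*=WW^*-E$. With $U=\tilde T+W$, this reads
\begin{equation}\label{eq.factor}
(P-U)(P-U)^*=BB^*+E=(PM^{-1}P)^{-1}.
\end{equation}
The row and column integrals of $|U|$ are at most $\beta+C\delta^2\le(1+\beta)/2$.

Let $[\Phi^\circ_k]_{ij}$ be $m_i$ times the value of $U$ at lag $k$ for $y\in S_j$ and $x\in S_i$. Put $\bm\nu^\circ=(I-\sum_k\Phi^\circ_k)\bm m$. The row bound shows that $\Phi^\circ$ is a kernel, and the mean of $(\bm\nu^\circ,\Phi^\circ)$ is $\bm m$ by construction. Furthermore,
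\[
Ug_{i,n}=\sum_{k,j}[\Phi^\circ_k]_{ij}\,g_{j,n-k},\qquad(P-U)^{-1}g_{i,n}=\sum_{k,j}[\Psi^\circ_k]_{ij}\,g_{j,n-k},
\]
where $\Psi^\circ=\sum_{l\ge0}(\Phi^\circ)^{*l}$.

(i) By Eqs.~\eqref{eq.form} and \eqref{eq.factor},
\begin{equation}\label{eq.exactform}
\Cov(N(g),N(g'))=\langle(P-U)^{-1}g,(P-U)^{-1}g'\rangle
\end{equation}
for bin indicators, and hence for their absolutely summable combinations. The $g_{i,n}$ are orthogonal with squared norms $m_i$. Taking $g=g_{i,n}$ and $g'=g_{j,n+p}$ therefore gives the covariance in Eq.~\eqref{eq.moments}. Taking $g=(P-U)g_{i,n}$ and $g'=(P-U)g_{j,n'}$ gives the assertion about the residuals.

(ii) The bound on the kernel follows from $m_i\le C\Delta|S_i|$ and $[W]_k\le C\delta^2w_k$. For the stationary density, $(I-\alpha F)\bm m=\Delta\bm\mu$. Hence
\[
|\nu_i^\circ-\Delta\mu_i|\le m_i\sum_k[W]_k\sum_jm_j\le\Lambda m_i\|W\|_w\le C\delta^2\Delta|S_i| .
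\]
As $\inf\mu>0$, this makes $\bm\nu^\circ$ positive for small $\delta$.

(iii) Under the additional hypotheses, $\tilde T\ge cw((n+1)\Delta)\ge cw_n$ at lag $n\ge1$, while $|W|\le C\delta^2w_n$ there. At lag zero, $\tilde T\ge c\inf_{[0,1]}\phi>0$, while $|W|\le C\delta$. So $U>0$ at all nonnegative lags when $\delta$ is small. Lemma~\ref{lem.exist} provides the process.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor.exp}]
Constants may now depend on $r$. Choose $0<\gamma<b<\gamma'$ with $r\gamma\ge(r-1)\gamma'$. Theorem~\ref{thm.exact} applies with $w(t)=e^{-\gamma t}(1+t)^{-2}$, and $\phi(t)\ge ce^{-\gamma't}$. Write $U=U_+-U_-$ for the pointwise positive and negative parts. As above, $U_-=0$ at lag zero. At lag $n\ge1$ we have $\tilde T\ge ce^{-\gamma'n\Delta}$ and $|W|\le C\delta^2e^{-\gamma n\Delta}$. Since $U_-\le|W|$, and $U_-$ vanishes unless $|W|>\tilde T$,
\[
U_-\le|W|^r\,\tilde T^{\,1-r}\le C\delta^{2r}\qquad\text{(pointwise powers).}
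\]

Define parameters from $U_+$ exactly as they were defined from $U$. Because $|U_+-\tilde T|\le|W|$, the bounds on the row and column integrals and on the background vector still hold. Lemma~\ref{lem.exist} gives a process with mean $\bm m$, whose covariance is the right-hand side of Eq.~\eqref{eq.exactform} with $U_+$ in place of $U$. Both resolvents are uniformly bounded on $L^1(\pi)$ and $L^\infty$. Their difference
\[
(P-U_+)^{-1}-(P-U)^{-1}=(P-U_+)^{-1}U_-(P-U)^{-1}
\]
thus maps $L^1(\pi)$ to $L^\infty$ with norm $O(\delta^{2r})$. The covariances differ by at most $C\delta^{2r}m_im_j\le C\delta^{2r}\Delta^2|S_i||S_j|$.
\end{proof}

\section{Proofs for the solvable example}\label{app.example}
The function $\chi(x)=\sqrt3(2x-1)$ has mean zero and unit $L^2$ norm, and $f(x,y)=1+\chi(x)\chi(y)/4$. Its cell averages $\chi_i$ satisfy $h\sum_i\chi_i^2=1-h^2$. Let $\bm v_0$ and $\bm v_1$ be the unit vectors proportional to $(1,\ldots,1)^\top$ and $(\chi_1,\ldots,\chi_d)^\top$. They are orthogonal. Put
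\[
(a_0,s_0)=(\alpha,1),\qquad(a_1,s_1)=(\alpha/4,\,1-h^2),\qquad b_r=1-a_r .
\]
Then $\alpha F=\sum_{r=0,1}a_rs_r\bm v_r\bm v_r^\top$, and both processes have mean $\Delta h$ in every bin.

The operator $K$ is self-adjoint. It has eigenvalues $1$ and $1/4$ on the functions $1$ and $\chi$, and vanishes on their orthogonal complement. The convolution powers of $ae^{-t}$ of order at least one sum to $ae^{-(1-a)t}$. Eq.~\eqref{eq.hwcov} therefore gives
\begin{equation}\label{eq.ex}
\frac1h\Cov(\bm X^\hw_n,\bm X^\hw_{n+p})=\one_{p=0}\Delta I+\sum_{r=0,1}s_r\frac{1-b_r^2}{2b_r}\,\bm v_r\bm v_r^\top\int_{I_p}\!\int_{I_0}e^{-b_r|t-s|}ds\,dt .
\end{equation}
Let $\gamma_r(p)$ be the eigenvalue of this matrix on $\bm v_r$, and let $\tilde\gamma_r(p)$ be its counterpart for $\bm X^\cg$. For $p\ge1$ we have $\gamma_r(p)=H_re^{-b_rp\Delta}$, and as $\Delta\to0$,
\begin{equation}\label{eq.H}
H_r\sim s_r\frac{1-b_r^2}{2b_r}\Delta^2,\qquad\gamma_r(0)\sim\Delta .
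\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm.example}(i)]
The averaged coefficients of $ae^{-t}$ are
\[
\varphi_0=\frac a\Delta(\Delta-1+e^{-\Delta}),\qquad\varphi_k=\frac a\Delta(1-e^{-\Delta})^2e^{-(k-1)\Delta}\quad(k\ge1).
\]
Consequently
\[
1-\sum_{k\ge0}\varphi_kz^k=(1-\varphi_0)\frac{1-\rho(a)z}{1-e^{-\Delta}z},\qquad\rho(a)=e^{-\Delta}+\frac{\varphi_1}{1-\varphi_0}.
\]
The coefficients of the reciprocal are geometric with ratio $\rho(a)$ from $k=1$ on. By Eq.~\eqref{eq.moments}, $\tilde\gamma_r(p+1)=\rho(a_rs_r)\tilde\gamma_r(p)$ for $p\ge1$. Uniformly in $a\in[0,1]$,
\begin{align*}
\frac{\varphi_1}{1-\varphi_0}&=a\Delta\Bigl[1+\Bigl(\frac a2-1\Bigr)\Delta+\Bigl(\frac7{12}-\frac{2a}3+\frac{a^2}4\Bigr)\Delta^2\Bigr]+O(\Delta^4),\\
e^{-(1-a)\Delta}-e^{-\Delta}&=a\Delta\Bigl[1+\Bigl(\frac a2-1\Bigr)\Delta+\Bigl(\frac12-\frac a2+\frac{a^2}6\Bigr)\Delta^2\Bigr]+O(\Delta^4),
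\end{align*}
and so
\begin{equation}\label{eq.rho}
\log\rho(a)=-(1-a)\Delta+\frac{a(1-a)^2}{12}\Delta^3+O(\Delta^4).
\end{equation}

Let $\mathcal E$ be the supremum in the theorem, and let $k=\lceil1/\Delta\rceil$. The spectral norm of a $d\times d$ matrix is at most $d$ times its largest absolute entry, so $|\tilde\gamma_r(p)-\gamma_r(p)|\le\Delta^2\mathcal E$ for $p\geq1$. For $1\le p\le k+1$ we have $\gamma_r(p)\ge c\Delta^2$, and hence $|\tilde\gamma_r(p)/\gamma_r(p)-1|\le C_2\mathcal E$. If $C_2\mathcal E>1/2$ there is nothing to prove. Otherwise, comparing the logarithms of these ratios at $p=1$ and $p=k+1$ gives
\[
k\,\bigl|\log\rho(a_rs_r)+b_r\Delta\bigr|\le4C_2\mathcal E .
\]
By Eq.~\eqref{eq.rho}, the case $r=0$ yields $\Delta^2\le C\mathcal E$ for small $\Delta$. The case $r=1$ yields $h^2\le C(\mathcal E+\Delta^2)$. Together these prove the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.example}(ii)]
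For small $\Delta$ we have $\gamma_r(0)>H_r$, and
\begin{align*}
\sum_{p\in\mathbb Z}\gamma_r(|p|)e^{\mathrm ip\vartheta}
&=\gamma_r(0)-H_r+\frac{H_r\sinh(b_r\Delta)}{\cosh(b_r\Delta)-\cos\vartheta}\\
&=(\gamma_r(0)-H_r)\frac{\cosh(\kappa_r\Delta)-\cos\vartheta}{\cosh(b_r\Delta)-\cos\vartheta},
\end{align*}
where $\kappa_r>b_r$ is defined by
\[
\cosh(\kappa_r\Delta)=\cosh(b_r\Delta)+\frac{H_r\sinh(b_r\Delta)}{\gamma_r(0)-H_r}.
\]
By Eq.~\eqref{eq.H}, $\kappa_r^2\to b_r^2+s_r(1-b_r^2)$ as $\Delta\to0$. The limit equals $1$ for $r=0$ and is less than $1$ for $r=1$. Thus $\kappa_1<\kappa_0$ for fixed $d$ and small $\Delta$.

The spectral density above is proportional to $|1-e^{-\kappa_r\Delta}z|^2/|1-e^{-b_r\Delta}z|^2$ at $z=e^{\mathrm i\vartheta}$. By Eq.~\eqref{eq.ex}, the components of $\bm X^\hw$ along $\bm v_0$, along $\bm v_1$ and orthogonal to both are mutually uncorrelated, and the last is white noise. In the best linear predictor of $\bm X^\hw_n$ from its past, the coefficient of $\bm X^\hw_{n-k}$ is therefore
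\[
\sum_{r=0,1}\bigl(e^{-b_r\Delta}-e^{-\kappa_r\Delta}\bigr)e^{-(k-1)\kappa_r\Delta}\,\bm v_r\bm v_r^\top .
\]
For large $k$ the term $r=1$ dominates. Since $\chi_1\chi_d<0$, the $(1,d)$ entry is then negative.

For a coarse-grained Hawkes process, $(I-\Phi_0)^{-1}\bm\xi_n$ is orthogonal to the past. Its predictor coefficients are thus $(I-\Phi_0)^{-1}\Phi_k=\sum_{l\ge0}\Phi_0^l\Phi_k$, which are nonnegative. The spectral density matrix of $\bm X^\hw$ is bounded below by a positive multiple of $I$, so its autocovariance determines summable predictor coefficients uniquely. The two processes cannot have the same autocovariance.
\end{proof}
\end{appendices}

\end{document}
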